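\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Oa}{\mathcal{O}}
\newcommand{\Qa}{\mathcal{Q}}
\newcommand{\Za}{\mathcal{Z}}
\newcommand{\Cs}{\mathsf{C}}
\newcommand{\Xs}{\mathsf{X}}
\newcommand{\Zs}{\mathsf{Z}}
\newcommand{\Es}{\mathsf{E}}
\newcommand{\fs}{\mathsf{f}}
\newcommand{\sm}{\mathsf{s}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ricc}{Ricc}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\rank}{rank}

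\begin{document}

\begin{center}
{\Large \textbf{Minimum-Phase Selection by the Vanilla Ensemble Kalman-Bucy Likelihood with Application to Noise Covariance Estimation in Stable Linear Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the ensemble Kalman-Bucy estimate of the log-normalization constant for stable, partially observed linear Gaussian models, started from the steady-state filter covariance. Many such models give the observations the same law, so the exact likelihood cannot separate them. We show that the ensemble estimate does. With $N$ members and time horizon $t$, its bias at a correctly specified model is asymptotically $-bt/N$ for an explicit constant $b$. For the vanilla filter, $b$ is smallest among equivalent models exactly at the minimum-phase ones. Suppose that the model is observable and that only the (non-zero) signal noise covariance is unknown. If $N\to\infty$ and $t/(N\log N)\to\infty$, the maximizer of the estimate over a fine grid converges to a covariance of rank at most the number of sensors, whatever the true rank. The fitted filter then understates its error covariance by an explicit matrix that does not depend on $N$. The deterministic filter behaves in the same way under a spectral condition, and can have the opposite preference without it.
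\end{abstract}

\section{Introduction}

The normalization constant of a filtering model is the likelihood of the observations. When the state is large it is often approximated with the ensemble Kalman filter \cite{evensen}. The approximation is then used to compare models \cite{carrassi}, or is maximized over unknown parameters \cite{chen,pulido}. The covariance of the signal noise, or model error, is a parameter of particular interest; see \cite{tandeo} for a review.

For linear Gaussian models in continuous time, Crisan, Del Moral, Jasra and Ruzayqat \cite{cdjr} introduced an estimate $U_t^N$ of the log-normalization constant based on the ensemble Kalman-Bucy filter (EnKBF), and used it for parameter estimation. For the vanilla and deterministic EnKBFs they bounded its $\mathbb{L}_n-$error by a multiple of $\sqrt{t/N}+t/N$, and its bias by a multiple of $t/N$. These bounds concern a contractive and fully observed signal, at the true parameter. In discrete time and over a fixed horizon, \cite{chen} proves that the ensemble log-likelihood and its gradient converge at rate $N^{-1/2}$.

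Once $U_t^N$ is maximized, its bias acts as a penalty, and upper bounds do not tell us what is penalized. This matters most where the exact likelihood is flat. If there are fewer sensors than state variables, then many models produce observations with the same law; in particular the noise covariance is not identifiable \cite{mehra}. These models disagree about the unobserved variables. We therefore ask:
\begin{quote}
\emph{Does the EnKBF log-normalization constant treat observationally equivalent models equally? If not, which one does it prefer?}
\end{quote}
We have not seen this question in the literature. Under the full observation assumption of \cite{cdjr} the effect described below is absent.

We consider stable linear Gaussian models with $r_1$ state variables and $r_2$ sensors, started from the steady-state filter covariance. The data come from such a model, and the filters use neither inflation nor localization. Our contributions are:
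\begin{enumerate}
\item The exact constant $b$ in the $t/N$ bias, with an error bound that is uniform over compact sets of models, including incorrect ones (Theorem \ref{theo:exp}).
\item A proof that, for the vanilla EnKBF, $b$ is minimized over equivalent models of all state dimensions exactly by the minimum-phase ones. The excess is an explicit weighted trace of $\Omega$, the covariance of the state given the past of the \emph{noise-free} observations (Theorem \ref{theo:phase}).
\item A proof that maximum likelihood with the vanilla EnKBF selects a minimum-phase model equivalent to the truth, whenever a compact parameter set contains one. This holds for the expected estimate as $t,N\to\infty$, and for the estimate itself on a fine grid if also $t/(N\log N)\to\infty$ (Theorem \ref{theo:select}).
\item For an observable model with unknown non-zero noise covariance, a proof that the limiting estimate has rank at most $r_2$ and that the fitted filter covariance is too small by exactly $\Omega$. For the maximizer of the expected estimate, all other eigenvalues are $\Oa(N^{-j}+N/t)$ for every $j$ (Theorem \ref{theo:rank}).
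\item The results 2.--4.\ for the deterministic EnKBF under a spectral condition, and an example in which the condition fails and the preference is reversed.
\end{enumerate}
Thus, on long records, a Monte Carlo bias of order $1/N$ per unit time decides an inference by an amount of order one. In a two-dimensional example, the fitted variance of the hidden coordinate is one seventh of its true mean square error. Our results concern maximizers. We do not analyze the iterates of the online recursion in \cite{cdjr}.

Several ingredients are due to others. That maximizing a lower bound favors parameters at which it is tight is well known in variational inference \cite{turner}. For particle filters, the constant corresponding to $b$ appears in \cite{berard}. The description of equivalent models is classical stochastic realization theory \cite{faurre,lp}, and the inequality behind 2.\ is a form of Robinson's minimum delay property \cite{robinson}. What we add is that the ensemble bias measures this delay. Time-uniform estimates for ensemble filters are developed in \cite{bd,dt}, and in discrete time in \cite{cheng,dnr}. We need such estimates with singular noise and partial observations, uniformly in the parameter, so we include a proof.

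Section \ref{sec:model} presents the models, the filters and the time-uniform estimates. Section \ref{sec:bias} computes the bias and compares equivalent models. Section \ref{sec:mle} treats maximum likelihood estimation and gives two examples.

\section{Description of the Models and the Estimator}\label{sec:model}

\subsection{The Kalman-Bucy Filter and Equivalent Models}

A \emph{model} is a triple $\theta=(A,C,R)$. Here $A$ is an $r_1\times r_1$ Hurwitz matrix (its eigenvalues have negative real parts), $C$ is any $r_2\times r_1$ matrix and $R$ is positive semi-definite. The signal and the observations are
\begin{equation}\label{eq:model}
dX_t=AX_t\,dt+R^{1/2}dW_t,\qquad dY_t=CX_t\,dt+dV_t,\qquad Y_0=0,
\end{equation}
with $W,V$ independent standard Brownian motions. The covariance of the observation noise can be read from the quadratic variation of $Y$, so we have normalized it to $Id$. The dimension $r_2$ is fixed, but $r_1$ may differ between models. Set
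$$
S=C'C,\qquad \ricc(Q)=AQ+QA'-QSQ+R.
$$
The equation $\ricc(P)=0$ has a unique positive semi-definite solution, which is also the unique solution making $A-PS$ Hurwitz; see \cite{ksh}. We write
$$
K=PC',\qquad F=A-KC,\qquad \La(Q)=FQ+QF',\qquad G=\int_0^\infty e^{uF'}Se^{uF}du,
$$
so that
\begin{equation}\label{eq:lyap}
\La(P)=-(R+KK'),\qquad F'G+GF=-S.
\end{equation}
The derivative of $\ricc$ at $P$ is the invertible map $\La$. By the implicit function theorem, $P,K,F,G$ are Lipschitz functions of $\theta$ on compact sets of models.

Throughout, $X_0\sim\mathcal N(0,P)$ is independent of $(W,V)$. The Kalman-Bucy filter then has constant covariance $P$. Its mean and the log-normalization constant are given by $\widehat X_0=0$ and
$$
d\widehat X_t=F\widehat X_t\,dt+K\,dY_t,\qquad
U_t(\theta)=\int_0^t\langle C\widehat X_s,dY_s\rangle-\frac12\int_0^t\|C\widehat X_s\|^2ds,
$$
where $\|\cdot\|$ is the Euclidean or Frobenius norm. Define
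$$
\Phi_\theta(\omega)=C(i\omega-A)^{-1}R\,(-i\omega-A')^{-1}C',\qquad k_\theta(u)=Ce^{uF}K,\qquad T_\theta(z)=Id+C(z-A)^{-1}K.
$$
The function $\Phi_\theta$ is the spectral density of $CX$ in stationarity. We call two models \emph{equivalent} if they have the same $\Phi$. The following identities are standard \cite{ksh}:
\begin{equation}\label{eq:factor}
T_\theta(z)^{-1}=Id-C(z-F)^{-1}K,\qquad T_\theta(i\omega)T_\theta(i\omega)^*=Id+\Phi_\theta(\omega).
\end{equation}

\begin{lem}\label{lem:equiv}
Two models $\theta,\vartheta$ are equivalent if and only if $T_\theta=T_\vartheta$, that is, $k_\theta=k_\vartheta$. In this case $U_t(\theta)=U_t(\vartheta)$ for every $t$, so $Y$ has the same law under both.
\end{lem}

\begin{proof}
By \eqref{eq:factor}, $k$ and $T$ determine each other and they determine $\Phi$. Suppose that $\Phi_\theta=\Phi_\vartheta$. The rational matrix $O=T_\vartheta^{-1}T_\theta$ satisfies $O(z)O(-z)'=Id$, and neither $O$ nor $O^{-1}$ has a pole in the closed right half-plane. Hence $O$ has no poles and equals $O(\infty)=Id$. The last claim follows from $C\widehat X_t=\int_0^tk_\theta(t-s)dY_s$.
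\end{proof}

From now on the data $Y$ are generated by a fixed model $\theta^\star$, whose objects carry a star. The filters are run with a model $\theta$ from a compact set $\Theta$ of models of a common dimension. The innovation $I_t=Y_t-\int_0^tC^\star\widehat X_s^\star ds$ is a Brownian motion in the filtration of $Y$. Set
$$
h_t=C\widehat X_t-C^\star\widehat X_t^\star .
$$
We write $\|Z\|_n=\EE(\|Z\|^n)^{1/n}$. The positive constants $\Cs,\lambda$, and the meaning of `$N$ sufficiently large', may depend on $n,\Theta,\theta^\star$. They never depend on $\theta\in\Theta$ or on time, and the constants do not depend on $N$.

\begin{lem}\label{lem:h}
We have $h_t=\int_0^t\varphi_\theta(t-s)dI_s$ for a deterministic kernel $\varphi_\theta$. Put $\Ha(\theta)=\frac12\int_0^\infty\|\varphi_\theta(u)\|^2du$. Then $\Ha^{1/2}$ is Lipschitz on $\Theta$, it vanishes exactly at the models equivalent to $\theta^\star$, and
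\begin{equation}\label{eq:phi}
\|\varphi_\theta(u)\|\le\Cs\,\Ha(\theta)^{1/2}e^{-\lambda u}.
\end{equation}
\end{lem}

\begin{proof}
The pair $(\widehat X^\star,\widehat X)$ starts at zero and solves a linear equation driven by $I$. Its drift matrix is block triangular with diagonal blocks $A^\star$ and $F$, so it is Hurwitz, and all coefficients are Lipschitz in $\theta$. This gives the representation and the Lipschitz property. The Laplace transform of $\varphi_\theta$ is $Id-T_\theta^{-1}T_{\theta^\star}$, so Lemma \ref{lem:equiv} identifies the zeros of $\Ha$.

Let $d$ be the size of the drift matrix and $L$ the companion matrix of its characteristic polynomial. By the Cayley-Hamilton theorem, each entry $f$ of $\varphi_\theta$ is the first coordinate of $e^{uL}w$, where $w=(f(0),\dots,f^{(d-1)}(0))'$. The integral $\int_0^\infty f^2$ is a positive definite quadratic form in $w$, continuous in $\theta$. By compactness $\|w\|^2\le\Cs\int_0^\infty f^2$ and $\|e^{uL}\|\le\Cs e^{-\lambda u}$, which proves \eqref{eq:phi}.
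\end{proof}

\subsection{Ensemble Kalman-Bucy Filters}

Let $(\overline W^i,\overline V^i,\xi_0^i)_{1\le i\le N}$ be independent copies of $(W,V,X_0)$ under $\theta$, independent of $Y$. For $\kappa\in\{0,1\}$ consider
$$
d\xi_t^i=A\xi_t^i\,dt+R^{1/2}d\overline W_t^i+p_tC'\Big[dY_t-\tfrac12C\big((1+\kappa)\xi_t^i+(1-\kappa)m_t\big)dt-\kappa\,d\overline V_t^i\Big],
$$
where $m_t=\frac1N\sum_i\xi_t^i$ and $p_t=\frac1{N-1}\sum_i(\xi_t^i-m_t)(\xi_t^i-m_t)'$. The case $\kappa=1$ is the vanilla EnKBF and $\kappa=0$ is the deterministic EnKBF \cite{sakov}. The estimator of \cite{cdjr} is
$$
U_t^N(\theta)=\int_0^t\langle Cm_s,dY_s\rangle-\frac12\int_0^t\|Cm_s\|^2ds .
$$

We recall the equations of $(m_t,p_t)$ from \cite{bd,dt}. Put
$$
\eps=(N-1)^{-1/2},\qquad \sigma(p)=[R^{1/2},\,-\kappa pC'],\qquad \Sigma(p)=\sigma(p)\sigma(p)'=R+\kappa pSp.
$$
Apply to the index $i$ an orthogonal matrix with first row $N^{-1/2}(1,\dots,1)$. The noises become independent Brownian motions $B^0,\dots,B^{N-1}$. The particles become $\sqrt N m,\overline\xi^1,\dots,\overline\xi^{N-1}$, which are i.i.d.\ $\mathcal N(0,P)$ at time zero, and
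$$
d\overline\xi_t^j=\big(A-\tfrac{1+\kappa}2p_tS\big)\overline\xi_t^j\,dt+\sigma(p_t)dB_t^j,\qquad p_t=\eps^2\sum_{j\ge1}\overline\xi_t^j(\overline\xi_t^j)'.
$$
In particular the process $p$ is independent of $(Y,m_0,B^0)$. It\^o's formula gives
\begin{equation}\label{eq:mp}
dm_t=Am_t\,dt+p_tC'(dY_t-Cm_t\,dt)+N^{-1/2}\sigma(p_t)dB_t^0,\qquad dp_t=\ricc(p_t)dt+dM_t,
\end{equation}
where $dM_t$ is $\eps^2\sum_{j\ge1}\sigma(p_t)dB_t^j(\overline\xi_t^j)'$ plus its transpose. For symmetric $Q$, with $p=p_t$ and $\Sigma=\Sigma(p_t)$,
\begin{equation}\label{eq:bracket}
\begin{aligned}
\big(\tr(Q\,dM_t)\big)^2&=4\eps^2\tr(QpQ\Sigma)\,dt,\\
dM_t\,Q\,dM_t&=\eps^2\big[\tr(Qp)\Sigma+\tr(Q\Sigma)p+\Sigma Qp+pQ\Sigma\big]dt .
\end{aligned}
\end{equation}

\subsection{Time-Uniform Estimates}

Let $\Ea_{s,t}$ solve $\partial_t\Ea_{s,t}=(A-p_tS)\Ea_{s,t}$ with $\Ea_{s,s}=Id$. Under partial observations $A-p_tS$ need not be stable. We use the inverse covariance as a Lyapunov function, a classical device that is applied to ensembles in \cite{majda}, and add two factors to absorb the It\^o corrections.

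\begin{lem}\label{lem:stab}
For any $n\ge1$, $N$ sufficiently large and $0\le s\le t$, we have $\|p_t\|_n\le\Cs$ and $\|\Ea_{s,t}\|_n\le\Cs e^{-\lambda(t-s)}$.
\end{lem}

\begin{proof}
The equations of $p$ keep their form under linear changes of coordinates. Using $x\mapsto Q^{1/2}x$, where $A'Q+QA=-Id$, we may assume that $A+A'\le-2a\,Id$ on $\Theta$ for some $a>0$. Choose $\eta>0$ with $2\eta S\le a\,Id$ on $\Theta$. Put $c=2a\eta+2\sup_\Theta\tr R$ and, omitting time subscripts,
$$
q=p+\eta\,Id,\qquad \tau=\eta+\tr p,\qquad \chi=\tr(q^{-1}\Sigma).
$$
The drift of $\tau$ is at most $-2a\tau+c-\tr\Sigma$, and its bracket grows at rate at most $4\eps^2\tau\tr\Sigma$. If $2(n-1)\eps^2\le1$, the drift of $\tau^n$ is therefore at most $n\tau^{n-1}(c-2a\tau)\le\Cs-a\tau^n$. By localization there is no explosion, and the first bound holds.

Fix $s$ and a unit vector $x$. Let $y=q^{-1}\Ea_{s,t}x$, $v=y'qy$ and $\psi=y'\Sigma y/v$. Then
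$$
dv=y'\big[(A-pS)q+q(A-pS)'-\ricc(p)\big]y\,dt+y'(dM\,q^{-1}dM)y-y'dM\,y .
$$
The matrix in square brackets equals $-pSp-R+\eta(A+A')-\eta(pS+Sp)$. Since $-\eta(pS+Sp)\le\frac12pSp+2\eta^2S$, it is at most $-\frac12\Sigma-a\eta\,Id$. From $p\le q$ we get $y'py\le v$, $\tr(q^{-1}p)\le r_1$ and
$$
2y'\Sigma q^{-1}py\le2(y'\Sigma y)^{1/2}(\chi v)^{1/2}\le(\psi+\chi)v .
$$
By \eqref{eq:bracket}, the second term of $dv$ is thus at most $\eps^2[(r_1+1)\psi+2\chi]v\,dt$. We also have $\|y\|^2\ge v/\tau$ and
$$
\tr(q^{-1}\ricc(p))=\tr\big((A+A')pq^{-1}\big)+\tr\big(q^{-1}(R-pSp)\big)\le c/\eta-\chi .
$$
As $\log$ and $\log\det$ are concave, we obtain the following upper bounds:
$$
\begin{array}{l|l|l}
&\text{drift}&\text{rate of the bracket}\\ \hline
\log v&-\big(\frac12-(r_1+1)\eps^2\big)\psi+2\eps^2\chi-a\eta/\tau&4\eps^2\psi\\
\log\det q&c/\eta-\chi&4\eps^2\chi\\
\log\tau&-2a+(c-\tr\Sigma)/\tau&4\eps^2\tr\Sigma/\tau
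\end{array}
$$
Let $\beta=a\eta/c$ and $\Psi=v^n(\det q)^{\beta^2}\tau^\beta$. The drift of $\Psi$, divided by $\Psi$, is at most the drift of $\log\Psi$ plus $6\eps^2(n^2\psi+\beta^4\chi+\beta^2\tr\Sigma/\tau)$. For $N$ large, the total coefficients of $\psi$, $\chi$ and $\tr\Sigma/\tau$ are negative. The remaining terms add up to
$$
(\beta c-na\eta)/\tau+\beta^2c/\eta-2a\beta\le-a\beta .
$$
So $e^{a\beta t}\Psi_t$ is a non-negative local supermartingale for $t\ge s$. Since $v^n\le\Cs\Psi$ and $\EE(\Psi_s)\le\Cs$, we get $\EE(v_t^n)\le\Cs e^{-a\beta(t-s)}$. Finally $\|\Ea_{s,t}x\|^2\le\tau_tv_t$, and the Cauchy-Schwarz inequality gives the second bound.
\end{proof}

Set $\Delta_t=p_t-P$, $\delta_t=m_t-\widehat X_t$ and $g_t=h_t+C\delta_t$. From \eqref{eq:mp},
\begin{equation}\label{eq:errors}
\begin{aligned}
d\Delta_t&=\big[\La(\Delta_t)-\Delta_tS\Delta_t\big]dt+dM_t,\\
d\delta_t&=\big[F\delta_t-\Delta_tC'g_t\big]dt+\Delta_tC'dI_t+N^{-1/2}\sigma(p_t)dB_t^0 .
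\end{aligned}
\end{equation}

\begin{prop}\label{prop:unif}
For any $n\ge1$, $N$ sufficiently large and $t\ge0$, we have $\|\Delta_t\|_n+\|\delta_t\|_n\le\Cs/\sqrt N$.
\end{prop}

\begin{proof}
Let $d\Xi_t=\La(\Xi_t)dt+dM_t$ with $\Xi_0=\Delta_0$. The Burkholder-Davis-Gundy inequality, \eqref{eq:bracket} and Lemma \ref{lem:stab} give $\|\Xi_t\|_n\le\Cs/\sqrt N$. The difference $\Upsilon=\Xi-\Delta$ solves $\partial_t\Upsilon=(A-pS)\Upsilon+\Upsilon F'+\Delta S\Xi$, so
$$
\Upsilon_t=\int_0^t\Ea_{s,t}\,\Delta_sS\,\Xi_s\,e^{(t-s)F'}ds .
$$
H\"older's inequality and Lemma \ref{lem:stab} give $\|\Upsilon_t\|_n\le\Cs/\sqrt N$, hence the bound on $\Delta_t$. Next, conditionally on the process $p$,
$$
\delta_t=\Ea_{0,t}m_0+\int_0^t\Ea_{s,t}\Delta_sC'(dI_s-h_sds)+N^{-1/2}\int_0^t\Ea_{s,t}\sigma(p_s)dB_s^0,
$$
and the stochastic integrals are Wiener integrals. The moments of $h_s$ are bounded by \eqref{eq:phi}. Gaussian moment bounds, followed by the inequalities of Minkowski and H\"older, give the bound on $\delta_t$.
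\end{proof}

\section{The Bias of the Log-Normalization Constant}\label{sec:bias}

\subsection{First-Order Expansion}

As in \cite{cdjr}, substituting $dY_s=dI_s+C^\star\widehat X^\star_sds$ gives
\begin{equation}\label{eq:U}
U_t^N(\theta)-U_t(\theta^\star)=\int_0^t\langle g_s,dI_s\rangle-\Qa_t(\theta),\qquad \Qa_t(\theta):=\frac12\int_0^t\|g_s\|^2ds .
\end{equation}
Define the continuous, non-negative function
\begin{equation}\label{eq:b}
b_\kappa(\theta)=\frac12\Big[\big(1+\tr(GP)\big)\tr\big(G\Sigma(P)\big)+\tr\big(GPG\Sigma(P)\big)\Big].
\end{equation}

\begin{theorem}\label{theo:exp}
Let $\kappa\in\{0,1\}$. For any $n\ge1$, $N$ sufficiently large, $t\ge1$ and $\theta\in\Theta$, we have
$$
\Big\|\frac{\Qa_t(\theta)}t-\Ha(\theta)-\frac{b_\kappa(\theta)}N\Big\|_n\le\Cs\Big(\Ha(\theta)+\frac1N\Big)\Big(\frac1{\sqrt t}+\frac1{\sqrt N}\Big).
$$
In particular, if $\theta$ is equivalent to $\theta^\star$, then $\frac Nt\EE\big(U_t^N(\theta)-U_t(\theta)\big)\to-b_\kappa(\theta)$ as $t,N\to\infty$.
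\end{theorem}

\begin{proof}
Write $Z=\Oa(a)$ if, for each $n$, $\|Z\|_n\le\Cs a$ for $N$ sufficiently large. Such bounds multiply, by H\"older's inequality. If an adapted process is $\Oa(a)$ uniformly in time, then its integrals over $[0,t]$ against $ds$, a Brownian motion and $M$ are $\Oa(ta)$, $\Oa(\sqrt t\,a)$ and $\Oa(\sqrt{t/N}\,a)$ respectively.

Put $\rho=\Ha+1/N$ and $\varrho=\rho(\sqrt t+t/\sqrt N)$. We know that $\delta$ and $\Delta$ are $\Oa(N^{-1/2})$, and that $h$ and $g$ are $\Oa(\sqrt\rho)$. We treat the three terms of $\|g\|^2=\|h\|^2+2\langle h,C\delta\rangle+\|C\delta\|^2$ in turn.

\emph{First term.} By \eqref{eq:phi}, $\int_0^t\|h_s\|^2ds$ has mean $2t\Ha+\Oa(\Ha)$ and variance
$$
2\int_0^t\!\!\int_0^t\|\EE(h_sh_u')\|^2ds\,du\le\Cs\,t\,\Ha^2 .
$$
All moment norms are equivalent on the second Wiener chaos \cite[Theorem 5.10]{janson}. Hence $\int_0^t\|h_s\|^2ds=2t\Ha+\Oa(\varrho)$.

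\emph{Second term.} Let
$$
\gamma(u)=\int_u^\infty e^{(w-u)F'}C'\varphi_\theta(w)dw,\qquad \pi_t=\int_0^t\gamma(t-s)dI_s .
$$
By \eqref{eq:phi}, $\gamma(0)$ and $\pi_t$ are $\Oa(\sqrt\rho)$. Moreover $d\pi=-(F'\pi+C'h)dt+\gamma(0)dI$. With \eqref{eq:errors} this gives
\begin{align*}
d\langle\pi,\delta\rangle={}&\big[-\langle h,C\delta\rangle-\pi'\Delta C'g+\tr\big(\gamma(0)'\Delta C'\big)\big]dt\\
&+\big(\delta'\gamma(0)+\pi'\Delta C'\big)dI+N^{-1/2}\pi'\sigma(p)dB^0 .
\end{align*}
The process $\langle\pi,\delta\rangle$ and the stochastic integrands are $\Oa(\rho)$, and $\pi'\Delta C'g=\Oa(\rho/\sqrt N)$. For the trace term, we integrate the first equation of \eqref{eq:errors}:
$$
\int_0^t\Delta_sds=\La^{-1}\Big(\Delta_t-\Delta_0+\int_0^t\Delta_sS\Delta_sds-M_t\Big)=\Oa\Big(\sqrt{\frac tN}+\frac tN\Big).
$$
Since $N^{-1/2}\le\sqrt\rho$, we conclude that $\int_0^t\langle h_s,C\delta_s\rangle ds=\Oa(\varrho)$.

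\emph{Third term.} For symmetric $Q$, \eqref{eq:lyap} implies
\begin{equation}\label{eq:GQ}
\tr\big(GQG\La(Q)\big)=\tr\big(GQ(GF+F'G)Q\big)=-\tr(GQSQ).
\end{equation}
Apply It\^o's formula to $\Lambda=\delta'G\delta+\frac12\tr(G\Delta G\Delta)$. The first summand produces the correction $\tr(G\Delta S\Delta)$, which the second cancels by \eqref{eq:GQ}. Using \eqref{eq:bracket}, we are left with
\begin{align*}
d\Lambda={}&-\|C\delta\|^2dt+\Big[\frac1N\tr\big(G\Sigma(p)\big)+\eps^2\tr(Gp)\tr\big(G\Sigma(p)\big)+\eps^2\tr\big(GpG\Sigma(p)\big)\Big]dt\\
&-\big[2\delta'G\Delta C'g+\tr(G\Delta G\Delta S\Delta)\big]dt\\
&+2\delta'G\big(\Delta C'dI+N^{-1/2}\sigma(p)dB^0\big)+\tr(G\Delta G\,dM).
\end{align*}
The bracket on the first line is $2b_\kappa/N+\Oa(N^{-3/2})$. The bracket on the second line is $\Oa(\rho/\sqrt N)$. The third line integrates to $\Oa(\sqrt t/N)$, and $\Lambda=\Oa(1/N)$. Hence $\int_0^t\|C\delta_s\|^2ds=2tb_\kappa/N+\Oa(\varrho)$.

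Adding the three terms proves the bound. The last claim follows from \eqref{eq:U} and Lemmas \ref{lem:equiv} and \ref{lem:h}.
\end{proof}

\subsection{Minimum-Phase Models}

This subsection and the next concern a model $\theta$ alone, without reference to the data. Let $(\Xs_t)_{t\in\mathbb R}$ be the stationary solution of the signal equation and $\Pi$ its covariance, so that $A\Pi+\Pi A'=-R$. Put $\Zs_t=C\Xs_t$, $\Za_t=\sigma(\Zs_s,\,s\le t)$ and
$$
\Omega=\cov(\Xs_0\,|\,\Za_0).
$$
This deterministic matrix is the uncertainty that would remain with noise-free sensors. We say that $\theta$ is \emph{minimum-phase} if $Ce^{uA}\Omega=0$ for all $u\ge0$, that is, if the state predicts the future of $\Zs$ no better than the past of $\Zs$ does. When $(A,C)$ is observable this means $\Omega=0$. With one sensor and one noise source, it is the usual condition that the transfer function from noise to $\Zs$ has no zeros in the open right half-plane \cite{lp}. The next result is classical \cite{faurre,lp}; we give a short proof.

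\begin{prop}\label{prop:min}
Let $R^-=R+A\Omega+\Omega A'$. Then $\theta^-=(A,C,R^-)$ is a minimum-phase model equivalent to $\theta$, and $\rank R^-\le r_2$. Its filter covariance is $P-\Omega$ and its gain is $K$. If $(A,C)$ is observable, then $\theta^-$ is the only minimum-phase model equivalent to $\theta$ with the same $(A,C)$.
\end{prop}

\begin{proof}
The process $\Xs_t^-=\EE(\Xs_t\,|\,\Za_t)$ is stationary and Gaussian, with covariance $\Pi^-=\Pi-\Omega$. It satisfies $C\Xs^-=\Zs$ and $\EE(\Xs_u^-\,|\,\Za_0)=e^{uA}\Xs_0^-$ for $u\ge0$. Its autocovariance is therefore $e^{uA}\Pi^-$, and $\Pi^--e^{uA}\Pi^-e^{uA'}\ge0$. Differentiating at $u=0$ gives $R^-=-(A\Pi^-+\Pi^-A')\ge0$. Thus $\Xs^-$ has the law of the stationary signal of $\theta^-$. It follows that $\theta^-$ is equivalent to $\theta$ and that its own $\Omega$ is zero.

As $\Xs^-$ is a time-invariant linear transform of $\Zs$, its spectral density has the form $L(\omega)\Phi_\theta(\omega)L(\omega)^*$. This density also equals $(i\omega-A)^{-1}R^-(-i\omega-A')^{-1}$, so $\rank R^-\le r_2$. Since $C\Omega=0$, the matrix $P-\Omega$ solves the Riccati equation of $\theta^-$ with gain $K$, and it is the stabilizing solution.

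Finally, $Ce^{uA}(\Pi-\Omega)e^{vA'}C'$ is the covariance of $\EE(\Zs_u|\Za_0)$ and $\EE(\Zs_v|\Za_0)$, which depends only on $\Phi_\theta$. For a given observable pair $(A,C)$, the density $\Phi_\theta$ therefore determines $\Pi-\Omega$. If $\Omega=0$ it determines $\Pi$, and hence $R$.
\end{proof}

\subsection{Comparison of Equivalent Models}

Put
$$
\fs=\tr(SP),\qquad \sm=\tr(GR),\qquad J=K'GK,\qquad c_1=\fs,\qquad c_0=\sm-\lambda_{\max}(J).
$$
Multiplying the first equation of \eqref{eq:lyap} by $G$ and taking traces gives
\begin{equation}\label{eq:fs}
\fs=\tr\big(G(R+KK')\big)=\sm+\tr J .
\end{equation}

\begin{theorem}\label{theo:phase}
The quantities $\fs,\sm,J$ depend on $\theta$ only through $\Phi=\Phi_\theta$. There are numbers $\underline b_0(\Phi),\underline b_1(\Phi)$ such that every model with this spectral density, of any state dimension, satisfies
\begin{equation}\label{eq:excess}
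\begin{aligned}
b_1(\theta)&=\underline b_1(\Phi)+\tfrac12\,\fs\,\tr(G\Omega),\\
b_0(\theta)&=\underline b_0(\Phi)+\tfrac12\big[\sm\,\tr(G\Omega)-\tr(K'G\Omega GK)\big].
\end{aligned}
\end{equation}
In particular $b_\kappa(\theta)\ge\underline b_\kappa(\Phi)+\frac12c_\kappa\tr(G\Omega)$. If $c_\kappa>0$, the minimizers of $b_\kappa$ among these models are exactly the minimum-phase ones. The condition $c_1>0$ holds whenever $\Phi\not\equiv0$. The condition $c_0>0$ holds if, in addition, $\Phi(\omega)\le3\,Id$ for all $\omega$.
\end{theorem}

\begin{proof}
Taking $Q=P$ in \eqref{eq:GQ} gives $\tr(GPG(R+KK'))=\tr J$. With \eqref{eq:fs}, the definition \eqref{eq:b} becomes
\begin{equation}\label{eq:b01}
2b_1=\fs+\tr J+\fs\,\tr(GP),\qquad 2b_0=\fs+\sm\,\tr(GP)-\tr(K'GPGK).
\end{equation}

Let $V$ be a two-sided Brownian motion independent of $\Xs$. Consider the stationary filter error
$$
\Es_t=\Xs_t-\int_{-\infty}^te^{(t-s)F}K(\Zs_sds+dV_s).
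$$
It solves $d\Es=F\Es\,dt+R^{1/2}dW-K\,dV$, so its covariance is $P$ by \eqref{eq:lyap}. Moreover
$$
C\Es_t=\Zs_t-\int_{-\infty}^tk_\theta(t-s)(\Zs_sds+dV_s).
$$
By Lemma \ref{lem:equiv}, the joint law of $(\Zs,V,C\Es)$ depends only on $\Phi$. So do $\fs=\EE\|C\Es_0\|^2$, $J=\int_0^\infty k_\theta'k_\theta$ and, by \eqref{eq:fs}, $\sm$.

Let $\mathcal G=\Za_0\vee\sigma(V_s,\,s\le0)$. Since $\Xs_0-\Es_0$ is $\mathcal G$-measurable and $V$ is independent of $\Xs$, we have $\cov(\Es_0|\mathcal G)=\Omega$. Thus $\EE(\Es_0|\mathcal G)$ has covariance $P-\Omega$. For $u\ge0$ we also have $\EE(C\Es_u|\mathcal G)=Ce^{uF}\EE(\Es_0|\mathcal G)$. The covariance function of this process is
$$
\Gamma(u,v)=Ce^{uF}(P-\Omega)e^{vF'}C',
$$
and it depends only on $\Phi$. The same is then true of
$$
\tr\big(G(P-\Omega)\big)=\int_0^\infty\tr\Gamma(u,u)\,du,\qquad
K'G(P-\Omega)GK=\int_0^\infty\!\!\int_0^\infty k_\theta(u)'\Gamma(u,v)k_\theta(v)\,du\,dv .
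$$
Writing $P=(P-\Omega)+\Omega$ in \eqref{eq:b01} proves \eqref{eq:excess}. The inequality follows from $GKK'G\le\lambda_{\max}(J)G$.

The trace $\tr(G\Omega)=\int_0^\infty\|Ce^{uF}\Omega^{1/2}\|^2du$ vanishes if and only if the range of $\Omega$ lies in the unobservable subspace of $(F,C)$, and then $G\Omega=0$. As $F=A-KC$, this is also the unobservable subspace of $(A,C)$. So the trace vanishes exactly at the minimum-phase models, and these exist by Proposition \ref{prop:min}.

For the last two claims we use the classical formulae for the filtering and smoothing errors,
$$
\fs=\frac1{2\pi}\int_{\mathbb R}\log\det(Id+\Phi)\,d\omega,\qquad
\sm=\frac1{2\pi}\int_{\mathbb R}\tr\big(\Phi(Id+\Phi)^{-1}\big)d\omega .
$$
Both follow from \eqref{eq:factor}. For the first, $\det T_\theta(z)=\det(z-F)/\det(z-A)$, so the right-hand side equals $\tr(A-F)$. For the second, apply Parseval's identity to $C(z-F)^{-1}R^{1/2}=T_\theta(z)^{-1}C(z-A)^{-1}R^{1/2}$. Hence $\fs>0$ if $\Phi\not\equiv0$. Also $c_0\ge\sm-\tr J=2\sm-\fs$, and $2x/(1+x)>\log(1+x)$ for $0<x\le3$.
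\end{proof}

\begin{rem}
Let $w(u)=\|Ce^{uF}R^{1/2}\|^2+\|k_\theta(u)\|^2$. By \eqref{eq:lyap}, $\fs=\int_0^\infty w(u)du$ and $\tr(GP)=\int_0^\infty u\,w(u)du$. So $\tr(GP)/\fs$ is the mean delay between a disturbance and its effect on the observed filter error, and it is the only part of $b_1$ that varies between equivalent models. Informally, a disturbance that has not yet reached the sensors is updated through spurious sample correlations for as long as it stays hidden.
\end{rem}

The exact Bayes factor between two equivalent models is one. For its ensemble estimate we have the following.

\begin{cor}\label{cor:bayes}
Let $\theta$ and $\vartheta$ be equivalent to $\theta^\star$. For any $n\ge1$, $t\ge1$ and $N$ sufficiently large,
$$
\Big\|U_t^N(\vartheta)-U_t^N(\theta)-\frac tN\big(b_\kappa(\theta)-b_\kappa(\vartheta)\big)\Big\|_n\le\Cs\Big(\sqrt{\frac tN}+\frac t{N^{3/2}}\Big).
$$
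Let $N\to\infty$. If $t/N\to0$, then $U_t^N(\vartheta)-U_t^N(\theta)\to0$ in probability. If $t/N\to\infty$, $c_\kappa>0$, and $\vartheta$ is minimum-phase while $\theta$ is not, then this difference tends to $+\infty$ in probability.
\end{cor}

\begin{proof}
Apply Theorem \ref{theo:exp} to each model, with $\Ha=0$. The stochastic integral in \eqref{eq:U} is $\Oa(\sqrt{t/N})$ by Proposition \ref{prop:unif}. The sign comes from Theorem \ref{theo:phase}.
\end{proof}

\section{Application to Maximum Likelihood Estimation}\label{sec:mle}

\subsection{The Selected Model}

Let $\Theta^\star$ be the set of models in $\Theta$ that are equivalent to $\theta^\star$. Let $N\to\infty$ and $t=t_N$. We consider two ways of choosing $\theta_N$.
\begin{enumerate}
\item[(E1)] $t\to\infty$, and $\theta_N$ maximizes $\EE(U_t^N(\theta))$ over $\Theta$.
\item[(E2)] $t/(N\log N)\to\infty$, and $\theta_N$ maximizes $U_t^N(\theta)$ over a deterministic grid $\Theta_N\subset\Theta$. The grid has at most $N^d$ points for some fixed $d$, and $\sup_{\theta\in\Theta}\mathrm{dist}(\theta,\Theta_N)=o(N^{-1/2})$.
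\end{enumerate}
In (E2) the filter is run once at each grid point, with common, independent or otherwise coupled random numbers. In both cases the maximum need only be attained up to a deterministic error $o(t/N)$. When $t/N\to\infty$, the result below is therefore unchanged if a bounded log-prior is added to the objective.

\begin{theorem}\label{theo:select}
Let $\kappa\in\{0,1\}$ and assume that $\Theta^\star\neq\emptyset$. Under (E1), and almost surely under (E2), every limit point of $(\theta_N)$ belongs to $\Theta^\star$ and minimizes $b_\kappa$ there. If $c_\kappa(\theta^\star)>0$ and $\Theta^\star$ contains a minimum-phase model, then every limit point is minimum-phase.
\end{theorem}

\begin{proof}
Let $\ell_N(\theta)$ be $\frac Nt(U_t(\theta^\star)-U_t^N(\theta))$ under (E2), and its expectation under (E1). We claim that, for some deterministic $\alpha_N\to0$, all large $N$ and all $\theta$ in the set over which we maximize,
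\begin{equation}\label{eq:claim}
\big|\ell_N(\theta)-N\Ha(\theta)-b_\kappa(\theta)\big|\le\alpha_N\big(N\Ha(\theta)+1\big).
\end{equation}
Under (E1) this is Theorem \ref{theo:exp}, because the stochastic integral in \eqref{eq:U} is centered.

Under (E2), put $\rho=\Ha(\theta)+1/N$ and note that $t\ge N$ eventually. By Markov's inequality and Theorem \ref{theo:exp} with $n=4(d+2)$, the bound
$$
\big|\Qa_t(\theta)-t\Ha(\theta)-tb_\kappa(\theta)/N\big|\le t\rho N^{-1/4}
$$
fails with probability at most $\Cs N^{-d-2}$. When it holds, the bracket $2\Qa_t(\theta)$ of the martingale in \eqref{eq:U} is at most $y:=\Cs t\rho$. A continuous local martingale $Z$ started at zero satisfies $\mathbb P(|Z_t|\ge x,\,\langle Z\rangle_t\le y)\le2e^{-x^2/(2y)}$. We take
$$
x=\sqrt{2(d+2)\,y\log N}\le\Cs\,t\rho\,\sqrt{N\log N/t}.
$$
A union bound over $\Theta_N$ shows that \eqref{eq:claim} holds outside an event of probability at most $\Cs N^{-2}$, with $\alpha_N=N^{-1/4}+\Cs\sqrt{N\log N/t}$. By the Borel-Cantelli lemma the claim holds almost surely.

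Let $\vartheta$ minimize $b_\kappa$ on the compact set $\Theta^\star$. Let $\vartheta_N$ be $\vartheta$ under (E1), and a nearest grid point under (E2). By Lemma \ref{lem:h}, $N\Ha(\vartheta_N)\to0$. Since $\ell_N(\theta_N)\le\ell_N(\vartheta_N)+o(1)$, \eqref{eq:claim} gives
$$
(1-\alpha_N)N\Ha(\theta_N)+b_\kappa(\theta_N)\le b_\kappa(\vartheta)+o(1).
$$
Hence $\Ha(\theta_N)\to0$ and $\limsup b_\kappa(\theta_N)\le b_\kappa(\vartheta)$. Both functions are continuous, which proves the first statement. The second follows from Theorem \ref{theo:phase}.
\end{proof}

\subsection{Estimation of the Signal Noise Covariance}

Suppose now that $(A,C)$ is known and observable, and that $\theta^\star=(A,C,R^\star)$. We identify $\theta$ with $R$ and take
\begin{equation}\label{eq:Theta}
\Theta=\Big\{R\ge0:\ \int_0^\infty\tr\big(Ce^{uA}Re^{uA'}C'\big)du\le v_{\max}\Big\},
\end{equation}
with $v_{\max}$ large enough that $R^\star\in\Theta$. By observability $\Theta$ is compact. The integral is the stationary variance $\EE\|\Zs_0\|^2$, so $R\in\Theta$ implies $R^-\in\Theta$.

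\begin{theorem}\label{theo:rank}
Let $(A,C)$ be observable and $\Theta$ be as in \eqref{eq:Theta}. Assume that $c_\kappa(\theta^\star)>0$, which for the vanilla filter means only that $R^\star\ne0$.
\begin{enumerate}
\item Under (E1), and almost surely under (E2), the estimate $R_N$, its gain $K_N$ and its filter covariance $P_N$ satisfy
$$
R_N\to R^\star+A\Omega^\star+\Omega^\star A',\qquad K_N\to K^\star,\qquad P_N\to P^\star-\Omega^\star .
$$
The limit of $R_N$ has rank at most $r_2$.
\item Let $N\to\infty$ and $t/N\to\infty$, and let $R_N$ maximize $\EE(U_t^N(R))$ over $\Theta$ up to an error of at most $1$. For every $j\ge1$ and $N$ sufficiently large, all but the $r_2$ largest eigenvalues of $R_N$ are at most
$$
\Cs(j)\Big(\frac1{N^j}+\frac Nt\Big).
$$
\end{enumerate}
\end{theorem}

The limiting filter has the true gain, so its actual error covariance is $P^\star$, while it reports $P^\star-\Omega^\star$. The two differ whenever $\rank R^\star>r_2$. For the second statement we need an expansion to all orders. Related expansions for the sample covariance are in \cite{bdn}; we use the standard perturbed test function method.

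\begin{lem}\label{lem:all}
There are functions $a_i(R,D)$, $i\ge0$, with the following properties. They do not depend on $R^\star$, and they are polynomials in the $r_1\times r_2$ matrix $D$ whose coefficients are Lipschitz in $R\in\Theta$. For any $j\ge3$, $N$ sufficiently large and $t>0$,
$$
\Big|\frac1t\EE\big(\Qa_t(R)\big)-\sum_{i<j}\eps^ia_i(R,K-K^\star)\Big|\le\Cs(j)\Big(\eps^j+\frac1t\Big).
$$
Moreover $a_0=\frac12\tr(D'GD)$, $a_1=0$ and $a_2(R,0)=b_\kappa(R)$.
\end{lem}

\begin{proof}
Put $D=K-K^\star$, $\zeta=\widehat X-\widehat X^\star$, $x=\delta/\eps$ and $H=\Delta/\eps$. By \eqref{eq:errors},
\begin{align*}
d\zeta&=F\zeta\,dt+D\,dI,\\
dx&=\big[Fx-HS(\zeta+\eps x)\big]dt+HC'dI+(1+\eps^2)^{-1/2}\sigma(P+\eps H)dB^0,\\
dH&=\big[\La(H)-\eps HSH\big]dt+\eps^{-1}dM .
\end{align*}
By \eqref{eq:bracket}, the bracket of $\eps^{-1}M$ has a rate that is polynomial in $P+\eps H$. So the generator $\Aa_\eps$ of $w=(\zeta,x,H)$ has coefficients that are polynomial in $w$, $D$, $\eps$ and $(1+\eps^2)^{-1}$, and Lipschitz in $R$. Let $\Aa^{(i)}$ be its Taylor coefficients in $\eps$. Let $f^{(i)}$ be those of $f_\eps(w)=\frac12\|C(\zeta+\eps x)\|^2$, the integrand of $\Qa_t$.

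Give weight $3$ to the entries of $x$, and weight $1$ to those of $\zeta$ and $H$. Then $\Aa^{(0)}=\mathcal D+\mathcal N$, where $\mathcal D$ is differentiation along the linear field $(F\zeta,Fx,\La(H))$, and $\mathcal N$ consists of $-HS\zeta\cdot\nabla_x$ and the second-order terms. The operator $\mathcal N$ strictly lowers the weighted degree. The operator $\mathcal D$ preserves it and does not involve $D$. It is invertible on the weighted-homogeneous polynomials of each positive degree, because its eigenvalues there are non-empty sums of eigenvalues of $F$. By descending induction on the degree, every polynomial in $w$ can be written uniquely as $a-\Aa^{(0)}u$, with $a$ constant and $u$ a polynomial vanishing at $0$. This operation preserves polynomial dependence on $D$ and Lipschitz dependence on $R$.

Define $(a_i,u_i)$ recursively by
$$
f^{(i)}+\sum_{l=1}^i\Aa^{(l)}u_{i-l}=a_i-\Aa^{(0)}u_i .
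$$
With $u=\sum_{i<j}\eps^iu_i$, the function $f_\eps+\Aa_\eps u-\sum_{i<j}\eps^ia_i$ is $\eps^j$ times a polynomial in $w$ of bounded degree with bounded coefficients. By Proposition \ref{prop:unif}, any given moment of $w_t$ is bounded uniformly in $t$ and in large $N$. Dynkin's formula for $u$ now gives the expansion.

We find directly that $u_0=\frac12\zeta'G\zeta$, $a_0=\frac12\tr(D'GD)$ and $\Aa^{(1)}u_0=0$. The reflection $(x,H)\mapsto(-x,-H)$ commutes with $\Aa^{(0)}$ and changes the sign of $f^{(1)}=\zeta'Sx$. By uniqueness, $a_1=0$. To identify $a_2(R,0)$, take $R^\star=R$, compare with Theorem \ref{theo:exp}, and let $t\to\infty$ and then $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:rank}]
The first statement follows from Theorem \ref{theo:select}, Proposition \ref{prop:min} and the continuity of $P$ in $R$.

For the second, let $\Omega_N$ and $R_N^-\in\Theta$ be associated with $R_N$ as in Proposition \ref{prop:min}. Then $\|R_N-R_N^-\|\le\Cs\|\Omega_N\|$. The two models have the same gain, hence the same $G$, the same $D_N=K_N-K^\star$ and the same $a_0$. By the first statement, $D_N\to0$ and $c_\kappa(R_N)\to c_\kappa(\theta^\star)>0$. By observability, $G$ is uniformly positive definite on $\Theta$. Theorem \ref{theo:phase} therefore gives
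$$
b_\kappa(R_N)-b_\kappa(R_N^-)\ge\lambda\|\Omega_N\|
$$
for large $N$. The map $R\mapsto a_2(R,D_N)-a_2(R,0)$ has Lipschitz constant at most $\Cs\|D_N\|$. We apply Lemma \ref{lem:all} at order $2j+2$ to both models and use the near-optimality of $R_N$:
$$
\frac1t\ge\frac1t\EE\big(\Qa_t(R_N)-\Qa_t(R_N^-)\big)\ge\eps^2\big(\lambda-\Cs\|D_N\|-\Cs(j)\eps\big)\|\Omega_N\|-\Cs(j)\Big(\eps^{2j+2}+\frac1t\Big).
$$
For large $N$ this yields $\|\Omega_N\|\le\Cs(j)(N^{-j}+N/t)$. Since $\rank R_N^-\le r_2$, Weyl's inequality completes the proof.
\end{proof}

We do not know whether, as $t\to\infty$, these eigenvalues vanish exactly for each large fixed $N$.

\subsection{Examples}

\subsubsection{A Hidden Forcing}

Let a hidden coordinate drive an observed one:
$$
A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad R^\star=Id .
$$
Here $\Phi(\omega)=(\omega^2+2)/(\omega^2+1)^2\le2$, so Theorem \ref{theo:rank} applies to both filters. Observing the past of $\Xs(1)$ without noise amounts to observing $\Xs(2)dt+dW(1)$. Hence $\Omega^\star=\mathrm{diag}(0,\alpha)$, where $\alpha=\sqrt2-1$ solves $1-2\alpha-\alpha^2=0$, and
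$$
R_N\longrightarrow\begin{bmatrix}1&\alpha\\ \alpha&\alpha^2\end{bmatrix}.
$$
Two independent noises are thus estimated to be perfectly correlated. The Riccati equation gives
$$
P^\star_{11}=\sqrt{3+2\sqrt3}-2,\qquad P_{12}^\star=\sqrt3-1-P_{11}^\star,\qquad P^\star_{22}=\tfrac12\big(1-(P_{12}^\star)^2\big)\approx0.482 .
$$
The limiting filter reports the variance $P_{22}^\star-\alpha\approx0.068$ for the hidden coordinate. Its nominal $95\%$ intervals have coverage of about $54\%$.

The gap in $b_1$ between the true and the selected model is about $0.0128$. For $l$ independent copies of this system, filtered jointly, both $\fs$ and $\tr(G\Omega)$ are multiplied by $l$. The leading term in Corollary \ref{cor:bayes} is then about $0.0128\,l^2\,t/N$, which is quadratic in the dimension.

\subsubsection{A Reversal for the Deterministic Filter}

We show that for $\kappa=0$ some condition is needed in Theorem \ref{theo:phase}. Let $C_0=[1\ \ 0]$ and
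$$
A_0=\begin{bmatrix}-1&1\\-9&0\end{bmatrix},\quad L_0=\begin{bmatrix}4\\40\end{bmatrix},\quad
P_0=\begin{bmatrix}8&32\\32&200\end{bmatrix},\quad K_0=\begin{bmatrix}8\\32\end{bmatrix},\quad
G_0=\begin{bmatrix}\frac1{18}&0\\0&\frac1{738}\end{bmatrix}.
$$
Substitution shows that $P_0,K_0,G_0$ are the matrices $P,K,G$ of the model $(A_0,C_0,L_0L_0')$. Put $F_0=A_0-K_0C_0$. For $\nu>0$ and $l\in\{0,1\}$, define $\theta^{(l)}$ by
$$
A=\begin{bmatrix}A_0&-\sqrt{2\nu}\,L_0\\0&-\nu\end{bmatrix},\qquad C=\begin{bmatrix}C_0&0\end{bmatrix},\qquad
R^{(l)}=\begin{bmatrix}L_0\\ l\sqrt{2\nu}\end{bmatrix}\begin{bmatrix}L_0\\ l\sqrt{2\nu}\end{bmatrix}'.
$$
The filter covariance is $\mathrm{diag}(P_0,l)$. The two gains coincide, so the models are equivalent by Lemma \ref{lem:equiv}. Under $\theta^{(0)}$ we have $\Xs(3)=0$, and $y=\Xs(2)-10\,\Xs(1)$ solves $\partial_ty=-10y-99\,\Zs$. The state is thus a function of the past of $\Zs$, and $\theta^{(0)}$ is minimum-phase.

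The upper left block of $G$ is $G_0$. By \eqref{eq:lyap}, its last column $(\gamma',G_{33})'$ is given by
$$
\gamma=-\sqrt{2\nu}\,(\nu-F_0')^{-1}G_0L_0,\qquad G_{33}=2L_0'(\nu-F_0')^{-1}G_0L_0 .
$$
Since $\sm=L_0'G_0L_0$, \eqref{eq:b01} shows that, as $\nu\to\infty$,
$$
\nu\big[b_0(\theta^{(1)})-b_0(\theta^{(0)})\big]=\frac\nu2\big[\sm\,G_{33}-(K_0'\gamma)^2\big]\longrightarrow(L_0'G_0L_0)^2-(K_0'G_0L_0)^2=\frac{376^2-432^2}{123^2}<0 .
$$
For large $\nu$, the deterministic EnKBF therefore prefers $\theta^{(1)}$ to every equivalent minimum-phase model. In particular $\theta^{(1)}$ is not minimum-phase, so the vanilla EnKBF prefers $\theta^{(0)}$. By Corollary \ref{cor:bayes}, as $N\to\infty$ and $t/N\to\infty$, the two estimated log-Bayes factors diverge in opposite directions on the same data, while the exact one is zero.

\end{document}
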